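# Approximation Schemes for Cost Coloring of Interval and Chordal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cost coloring problem, each color class is charged a function $f$ of its total weight. We show that on interval graphs *every* nondecreasing $f$ admits an approximation scheme, provided that classes may be charged as if they were lighter by a factor $1+\epsilon$. This allowance is not needed for unit weights or for functions of polynomial growth. The scheme takes quasi-polynomial time in general. It takes polynomial time if $f$ is convex or has a bounded number of values, as in Threshold coloring. For nondecreasing concave $f$ we give a polynomial time approximation scheme, with no allowance, on all chordal graphs. This covers Rent-or-Buy coloring and Probabilistic coloring, where the previous ratio for the latter was $e/(e-1)$ even on interval graphs.

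## 1 Introduction

A car-hire firm has accepted a season's bookings, each with a fixed period and a known mileage. The firm leases its cars, and the price of a lease depends on the total mileage driven. The price list may contain discounts, flat bands and penalties. It is easy to serve the bookings with the fewest cars, but the cheapest plan may use more cars and load them very unevenly.

The bookings form an interval graph, and the bookings of one car form a color class. The firm thus faces the following problem, studied by Fukunaga, Halldórsson and Nagamochi [8].

**Cost Coloring:**
*Given:* A graph $G=(V,E)$, weights $w_v>0$, and a nondecreasing function $f\ge 0$.
*Find:* A partition $C$ of $V$ into nonempty independent sets.
*Minimize:* $f(C)=\sum_{I\in C}f(w(I))$.

The following cases and bounds appear in [8].

**Rent-or-Buy coloring (RBC):** Here $f(x)=\min(x,1)$. The problem is solvable exactly on interval graphs. It is NP-hard but has a polynomial time approximation scheme (PTAS) on split graphs, and it is 2-approximable on perfect graphs.

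**Probabilistic coloring** [15]**:** A class $I$ costs $1-\prod_{v\in I}(1-p_v)$, for given probabilities $p_v$. With $w_v=-\ln(1-p_v)$, this is the case $f(x)=1-e^{-x}$. It is NP-hard on interval graphs. The ratios obtained are $e/(e-1)\approx1.582$ on interval graphs and $3.164$ on perfect graphs.

**Threshold coloring:** A class costs $c_1$ if its weight is at most $T$, and $c_2>c_1$ otherwise. The ratio obtained on interval graphs is 2.

These results leave a basic question open. For which cost functions can one get arbitrarily close to the optimum on interval graphs, the case that arises in scheduling?

**Our Results and Techniques.** A jump in $f$ already encodes the Partition problem on a graph without edges. We therefore also use the measure
$$f_\epsilon(C)=\sum_{I\in C}f\big(w(I)/(1+\epsilon)\big),$$
which we compare with the true optimum $OPT=\min_C f(C)$.

Our main result (Theorem 1) is that on interval graphs, for every nondecreasing $f$, a coloring with $f_\epsilon(C)\le(1+\epsilon)OPT$ can be found in time $n^{O_\epsilon(\log n)}$. The time is polynomial if $f$ has a bounded number of values or is convex. For arbitrary $f$, it is also polynomial if we accept an additive error of $O_\epsilon(\log n)$ times the largest class cost in an optimal coloring. For unit weights, and for $f$ of polynomial growth, these guarantees hold for $f(C)$ itself. We leave open whether polynomial time suffices for arbitrary $f$ without the additive error.

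Our second result (Theorem 2) is a PTAS for every nondecreasing concave $f$ on chordal graphs. In particular, Probabilistic coloring and RBC have a PTAS there. Section 5 shows that, unless P = NP, the polynomial scheme for Threshold coloring does not extend to split graphs, and the scheme for concave costs does not extend to bipartite graphs.

The main difficulty is that conflicts are local in time, whereas the weight of a class ties together intervals that lie far apart. We cut classes into chunks and reconnect the chunks with a small shift. Classes of similar cost then follow only a constant number of *templates*. Within a template, conflicts and weights become separate linear constraints, which can be rounded with a small additive error.

That error is unaffordable for the few most expensive classes. For them we strengthen the bicriteria approximation of [8] to obtain a *core*: one set of chromatic number $O_\epsilon(k)$ that nearly contains every heavy $k$-colorable subgraph. The expensive classes can be confined to a core and found by dynamic programming.

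**Related work.** Constant ratios on perfect graphs are known for concave costs and, with uniform weights, for monotone costs [9]. Concave costs can be optimized exactly on complements of interval graphs [10].

The closest earlier scheme is Nonner's PTAS for max-coloring interval graphs [16], where a class pays its largest vertex weight. It also allows a bound on class cardinality. Max-coloring is a limiting case of concave cost coloring (Section 5). DeHaan and Friggstad [2] gave a PTAS for the maximum $k$-colorable subgraph of a chordal graph. Section 4 follows them in using dynamic programming for few colors and LP rounding for many.

Bin packing with interval conflicts is a case of Threshold coloring and is $7/3$-approximable without enlarging the bins [5]. Without conflicts, general bin costs admit an asymptotic scheme [6]. The recent scheme of Hwang [13] concerns a fixed number of machines and their load at each moment, whereas our loads accumulate over time.

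We borrow the ideas of linear grouping [7], shifting [12], endpoint pairing for balanced interval colorings [1], bitwise rounding [14], pessimistic estimators [18] and the moving knife [4].

**Notation.** Let $n=|V|\ge2$. Weights are rational and $f$ is given by a value oracle. Running times omit a factor polynomial in the input length. We write $\chi(S)$ for the chromatic number of $G[S]$, and call $S$ a *$k$-subgraph* if $\chi(S)\le k$. In a chordal graph, $\chi(S)$ equals the clique number of $G[S]$. In an interval graph it is the *depth* of $S$, the largest number of its intervals through one point. Intervals have distinct endpoints in $\{1,\dots,2n\}$.

We assume that $1/\epsilon\ge6$ is an integer. Bounds of the form $1+O(\epsilon)$ suffice, since $\epsilon$ can be rescaled. Constants in $O_\epsilon(\cdot)$ depend only on $\epsilon$. To *guess* is to try all possibilities, abandon trials that fail or exceed the time bound, and keep the best result.

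Let $Z=f(\max_v w_v)$. Every coloring costs at least $Z$, and the coloring into singletons costs at most $nZ$. We may thus assume $Z>0$. The *levels* are the numbers $(\epsilon Z/n)(1+\epsilon)^i$, $i\ge0$, up to the first that reaches $nZ$. There are $O_\epsilon(\log n)$ of them. In a coloring of cost at most $nZ$, rounding all class costs up to levels multiplies the cost by at most $1+2\epsilon$.

## 2 Cores for $k$-Colorable Subgraphs

Theorem 1 of [8], with $t=2$, states the following. Given a weighted perfect graph and $k\ge1$, one can find in polynomial time a $2k$-subgraph $U_0$ with $w(V\setminus U_0)\le2\mu$, where $\mu$ is the minimum of $w(V\setminus S)$ over all $k$-subgraphs $S$. We need a set that serves all $k$-subgraphs at once.

**Lemma 1.** *Given a chordal graph with positive weights and an integer $k\ge0$, one can find in polynomial time a set $U$, called a* $k$-core, *such that $\chi(U)\le4k/\epsilon$ and*
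$$w(S\setminus U)\le\epsilon\, w(V\setminus S)\qquad\text{for every $k$-subgraph } S.$$

*Proof.* For $k=0$ take $U=\emptyset$. Otherwise start with $U=U_0$. For $2k/\epsilon$ rounds, or until $U=V$, move a maximum weight independent set of $G-U$ into $U$. Then $\chi(U)\le2k+2k/\epsilon$.

The sets moved have nonincreasing weights, with sum at most $2\mu$. At the end, every independent set of $G-U$ therefore weighs at most $\epsilon\mu/k$. Since $S\setminus U$ is a union of $k$ such sets, it weighs at most $\epsilon\mu\le\epsilon\, w(V\setminus S)$. ∎

## 3 Arbitrary Costs on Interval Graphs

Say that a coloring has *spread* at most $s$ if the costs of its classes are covered by $s$ ranges of the form $[x,2x]$.

**Theorem 1.** *Fix $\epsilon>0$. Given a weighted interval graph and a nondecreasing $f\ge0$, one can deterministically find a coloring $C$ with any one of the following guarantees.*

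*(a) In time $n^{O_\epsilon(\log n)}$: $\;f_\epsilon(C)\le(1+\epsilon)OPT$.*

*(b) Given $s\ge1$, in time $n^{O_\epsilon(s)}$: $\;f_\epsilon(C)\le(1+\epsilon)f(C^*)$ for every coloring $C^*$ of spread at most $s$.*

*(c) In polynomial time: $\;f_\epsilon(C)\le(1+\epsilon)OPT+O_\epsilon(F\log n)$, where $F$ is the largest class cost in an optimal coloring.*

*If all weights are 1, the same bounds hold for $f(C)$.*

Say that $f$ has *polynomial growth* if $f(\lambda x)\le\lambda^d f(x)$ for a fixed $d$ and all $\lambda\ge1$. In that case $f(C)\le(1+\epsilon)^d f_\epsilon(C)$, so again the bounds hold for $f(C)$.

### 3.1 Templates

Fix a capacity $B$ and let $L=2/\epsilon^2$. A *slot* $\sigma$ has a *window*, which is an open interval with half-integer ends in $[\frac12,2n+\frac12]$. It also has a *size* $p_\sigma$, which is a positive multiple of $\epsilon^3B$. The slot is *heavy* if $p_\sigma>\epsilon^2B$, and *light* otherwise.

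A vertex $v$ is *eligible* for $\sigma$ if its interval lies in the window and $w_v\le p_\sigma$. For a heavy slot we also require $w_v\ge(1-\epsilon)p_\sigma$.

A *template* for capacity $B$ consists of at most $L$ slots with disjoint windows and total size at most $(1+2\epsilon)B$. Slots of different templates are regarded as distinct.

**Lemma 2.** *There is a constant $\kappa=\kappa(\epsilon)$ with the following property. Suppose we are given a list of $m$ independent sets, not necessarily disjoint, each of weight at most $B$. Then we can compute in polynomial time*

- *at most $\kappa$ templates $\tau$, with integer multiplicities $m_\tau$ of sum at most $(1+\epsilon)m+\kappa$, and*
- *an assignment of every occurrence of a vertex to a slot for which it is eligible,*

*such that each slot $\sigma$ of each $\tau$ receives depth at most $m_\tau$ and weight at most $m_\tau p_\sigma$, counted with repetitions.*

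*Proof.* Scan each set from left to right and cut it into *chunks*. Close a nonempty chunk whenever the next vertex would bring its weight above $\epsilon^2B$. A chunk heavier than $\epsilon^2B$ is then a single vertex. Any two consecutive chunks together weigh more than $\epsilon^2B$, so there are at most $L$ chunks. Append empty chunks to get exactly $L$. Choose half-integers
$$\tfrac12=t_0\le t_1\le\dots\le t_L=2n+\tfrac12$$
such that chunk $i$ lies in $(t_{i-1},t_i)$.

The size of a chunk is its weight rounded up to a positive multiple of $\epsilon^3B$. The sequence of the $L$ sizes is the *pattern* of the set. Its sum is at most $B+L\epsilon^3B=(1+2\epsilon)B$. A chunk of size $p>\epsilon^2B$ is a single vertex, of weight at least $p-\epsilon^3B\ge(1-\epsilon)p$. There are at most $\epsilon^{-3L}$ patterns, and we treat each separately.

Suppose $m'$ sets have a given pattern. Let $R=L/\epsilon$ and $\ell=\lceil m'/R\rceil$. Add empty sets, formally of this pattern and with arbitrary cut times, until there are $R\ell$ sets. For each $i=1,\dots,L-1$ do the following.

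1. Sort the sets by $t_i$ and divide them into $R$ consecutive groups of $\ell$ sets. Let $g_{i,q}$ be the largest $t_i$ in group $q$.
2. For each $q<R$, link the $i$-th chunks of group $q$ bijectively to the $(i+1)$-st chunks of group $q+1$. Give these links the *mark* $g_{i,q}$.

The links partition the chunks into paths. The number of paths is the number of chunks without an incoming link, namely
$$R\ell+(L-1)\ell\le(1+\epsilon)R\ell\le(1+\epsilon)(m'+R).$$

Give each chunk the window from its incoming mark to its outgoing mark, using $\frac12$ and $2n+\frac12$ respectively when a link is missing. For the $i$-th chunk of a set, the incoming mark is at most that set's $t_{i-1}$, and the outgoing mark is at least its $t_i$. So the window contains the chunk, and the marks along a path are nondecreasing. The windows on a path are therefore disjoint. The sizes on a path form a segment of the pattern. Hence each path defines a template, and its vertices are eligible for their slots.

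This template is determined by the pattern, the position $i$ at which the path starts, and the group numbers of its links. Only $O_\epsilon(1)$ templates arise. Let $m_\tau$ count the paths with template $\tau$. Each such path contributes to a slot $\sigma$ of $\tau$ one independent set of weight at most $p_\sigma$. Summing the number of paths over all patterns completes the proof. ∎

Conversely, these separate bounds on depth and weight are enough to rebuild a coloring.

**Lemma 3.** *Let $\tau$ be a template for capacity $B$ and $M\ge1$ an integer. Suppose its slots $\sigma$ are given disjoint sets $X_\sigma$ of eligible vertices, with $\chi(X_\sigma)\le M$ and $w(X_\sigma)\le Mp_\sigma$. Then their union can be colored in polynomial time with at most $(1+2\epsilon)M$ classes, each of weight at most $(1+3\epsilon)B$.*

*Proof.* Let $M'=\lfloor(1+2\epsilon)M\rfloor\ge M$. We split each $X_\sigma$ into $M'$ independent *pieces*, some possibly empty.

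For a heavy slot the pieces are single vertices. There are at most $M/(1-\epsilon)\le(1+2\epsilon)M$ of them.

For a light slot, color $X_\sigma$ with $M$ colors and cut each color greedily into pieces of weight at most $\epsilon B$. Every piece except the last of its color weighs more than $\epsilon B-\epsilon^2B\ge\epsilon B/2$. The number of pieces is thus at most $M+M\epsilon^2B/(\epsilon B/2)=(1+2\epsilon)M$.

Each of $M'$ classes now takes one piece from each slot. The classes are independent because the windows are disjoint. Distribute the light slots first, one at a time, giving heavier pieces to currently lighter classes. This keeps any two class weights within $\epsilon B$ of each other, since their new difference is the difference of two numbers in $[0,\epsilon B]$.

After the light slots, the average class weight is at most the total size of the light slots. Each heavy slot then adds at most its size to any class. So every class weighs at most $\sum_\sigma p_\sigma+\epsilon B\le(1+3\epsilon)B$. ∎

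### 3.2 Rounding Assignments to Slots

**Lemma 4.** *Let $x$ fractionally assign a set of intervals to $Q$ slots, so that $x\ge0$ and $\sum_\sigma x_{v\sigma}=1$ for each $v$. Suppose that $w_v\le p_\sigma$ whenever $x_{v\sigma}>0$. Then one can find in polynomial time an integral assignment $x'$ within the support of $x$ such that, for all slots $\sigma$ and points $t$,*
$$\sum_{v\ni t}x'_{v\sigma}\le\sum_{v\ni t}x_{v\sigma}+3Q,\qquad \sum_v w_vx'_{v\sigma}\le\sum_v w_vx_{v\sigma}+Qp_\sigma .$$

*Proof.* We first show that every nonempty set $H$ of intervals has signs $\xi_v=\pm1$ with
$$\Big|\sum_{v\in H,\,v\ni t}\xi_v\Big|\le3\ \text{ for all } t,\qquad \Big|\sum_{v\in H}\xi_vw_v\Big|\le\max_{v\in H}w_v. \tag{1}$$

Sort the endpoints of $H$. Merge the first two into a node, the next two into another node, and so on. View each interval as an edge between the nodes of its endpoints. All degrees are 2, so the edges form disjoint cycles, possibly loops. Orient each cycle. Give an edge the sign $-1$ if it points left, and $+1$ otherwise. At a point between consecutive nodes, the signs of the crossing edges of a cycle sum to 0, and those of a directed path sum to $-1$, $0$ or $1$.

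List the edges cycle by cycle, in cyclic order, and negate the signs on a prefix of the list. At most one cycle is partly negated, so the sum at any point between nodes has absolute value at most 2. The set of intervals through any other point differs by at most one interval from the set through such a point, or from the empty set. This gives the first bound in (1), for every prefix.

As the prefix grows from nothing to the whole list, the weighted sum moves from its initial value to the negative of that value, in steps of at most $2\max_{v\in H} w_v$. Some prefix therefore satisfies the second bound.

We now round $x$. Let $\beta=\lceil\log_2 n\rceil$. Round each entry up or down to a multiple of $2^{-\beta}$, preserving the sum for each vertex. In slot $\sigma$, this changes the depth at any point by at most 1 and the weight by at most $p_\sigma$.

For $i=\beta,\dots,1$, suppose that all entries are multiples of $2^{-i}$. Each vertex has an even number of entries that are odd multiples, and we pair these up. For each pair of slots $\sigma,\sigma'$, apply (1) to the vertices whose entries in these two slots are paired. Add $2^{-i}\xi_v$ to $x_{v\sigma}$ and subtract it from $x_{v\sigma'}$. All entries become nonnegative multiples of $2^{-i+1}$, and zero entries stay zero.

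A slot belongs to $Q-1$ pairs, and $\sum_i2^{-i}<1$. The total changes are thus at most $1+3(Q-1)$ in depth and $p_\sigma+(Q-1)p_\sigma$ in weight. ∎

### 3.3 Packing with Several Tiers

Suppose we are given $J$ *tiers*. Tier $j$ has a price $a_j>0$ and a capacity $B_j>0$, and $a_{j+1}\le a_j/(1+\epsilon)$. A *packing* is a coloring in which each class is assigned a tier whose capacity is at least the weight of the class. Its cost is the sum of the prices of its classes. Assume that a packing exists, and let $P$ be the minimum cost.

**Lemma 5.** *In time $n^{O_\epsilon(J)}$ one can find a packing for the enlarged capacities $(1+3\epsilon)B_j$ with cost at most $(1+O(\epsilon))P$.*

*Proof.* Fix an optimal packing. Let $\delta\le\epsilon^2/2$ be a positive constant depending only on $\epsilon$, to be chosen at the end.

*Step 1: separating the expensive classes.* Let $N(\alpha)$ count the classes of price at least $\alpha$. Put $\alpha_i=2^{-i}\delta P/J$ for $i=1,\dots,\lceil2/\delta\rceil$. A class of price $a$ contributes at most $2a$ to $\sum_i\alpha_iN(\alpha_i)$, so this sum is at most $2P$. Hence some $\alpha=\alpha_i$ and $K=N(\alpha)$ satisfy
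$$\alpha K\le\delta P,\qquad \alpha J\le\delta P,\qquad K\le P/\alpha=O_\epsilon(J). \tag{2}$$
Call a tier, or a class in it, *expensive* if its price is at least $\alpha$, and *cheap* otherwise. The prices of the cheap tiers sum to at most $2\alpha/\epsilon$. Guess which tiers are expensive and how many classes each of them has.

*Step 2: confining them to a core.* Let $V_0$ be the set of vertices too heavy for every cheap tier. They all lie in expensive classes, so $\chi(V_0)\le K$. For the other vertices define
$$\rho_v=w_v\cdot\min\{a_j/B_j:\ j\text{ cheap},\ B_j\ge w_v\}.$$
Compute a $K$-core of $G-V_0$ for the weights $\rho$, and let $U$ be its union with $V_0$. Then $\chi(U)\le5K/\epsilon$.

Let $S$ be the set of vertices outside $V_0$ that lie in expensive classes. A cheap class $I$ of tier $j$ has $\rho(I)\le a_j$. Thus $\rho(V\setminus(V_0\cup S))\le P$, and Lemma 1 gives $\rho(S\setminus U)\le\epsilon P$.

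For the analysis, remove $S\setminus U$ from the expensive classes. Group these vertices by their former class and by the tier $j$ that attains the minimum in $\rho_v$. Each group is independent. If it has weight $W$, Next Fit packs it into at most $2W/B_j+1$ classes of tier $j$. The new classes cost at most
$$2\rho(S\setminus U)+2\alpha K/\epsilon\le3\epsilon P.$$
So there is a packing $\Pi$ of cost at most $(1+3\epsilon)P$ whose $K$ expensive classes, some now possibly empty, lie inside $U$.

*Step 3: guessing templates.* Apply Lemma 2 to the classes of each cheap tier of $\Pi$, and guess the resulting templates and multiplicities. Each template is described by $O_\epsilon(1)$ numbers from a polynomial range, so there are $n^{O_\epsilon(J)}$ possibilities. The total number of slots is $Q\le\kappa LJ$.

*Step 4: assigning $U$.* We assign each vertex of $U$ to an expensive class or to a slot for which it is eligible, ignoring conflicts inside slots. In an expensive class of tier $j$, weights are rounded down to multiples of $\epsilon B_j/n$. In a slot $\sigma$, they are rounded down to multiples of $p_\sigma/n$.

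Process $U$ in order of left endpoints by dynamic programming. A state records

- for each expensive class, the right endpoint of its last interval and its rounded weight, which may not exceed its capacity;
- for each slot $\sigma$, its rounded weight $u_\sigma$.

A vertex may join an expensive class only if it starts after the recorded endpoint. There are $n^{O_\epsilon(K+Q)}=n^{O_\epsilon(J)}$ states. We keep one assignment for each reachable final state. In this assignment, an expensive class has true weight at most $(1+\epsilon)B_j$, and a slot has true weight at most $u_\sigma+p_\sigma$.

*Step 5: assigning the rest.* For each reachable final state, use linear programming to seek a fractional assignment $x$ of $V\setminus U$ to slots, respecting eligibility, such that
$$\sum_{v\ni t}x_{v\sigma}\le m_\tau,\qquad \sum_vw_vx_{v\sigma}\le m_\tau p_\sigma-u_\sigma$$
for each slot $\sigma$ of each template $\tau$ and each endpoint $t$. For the state reached by $\Pi$ and its assignment from Lemma 2, this system is feasible.

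Round a solution by Lemma 4 and add the assignment of $U$. Let $\eta=3Q+5K/\epsilon$. Each slot $\sigma$ of $\tau$ now has depth at most $m_\tau+\eta$. Its weight is at most $(m_\tau+Q+1)p_\sigma\le(m_\tau+\eta)p_\sigma$. Apply Lemma 3 with $M=m_\tau+\eta$.

A cheap tier with $m$ classes in $\Pi$ receives at most
$$(1+2\epsilon)\big((1+\epsilon)m+\kappa+\kappa\eta\big)$$
classes. Summed over the cheap tiers, the terms not involving $m$ cost at most
$$2\kappa(1+\eta)\cdot2\alpha/\epsilon=O_\epsilon\big(\alpha(J+K)\big).$$
The hidden constant here does not depend on $\delta$. By (2), this cost is at most $\epsilon P$ for small enough $\delta$. The remaining cost is at most $(1+2\epsilon)(1+\epsilon)$ times the cost of $\Pi$. ∎

If an additive error is acceptable, a linear program can replace the guessing.

**Lemma 6.** *In polynomial time one can find a packing for capacities $(1+O(\epsilon))B_j$ with cost at most $(1+O(\epsilon))P+O_\epsilon(Ja_1)$.*

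*Proof.* A *configuration* of tier $j$ is an independent set whose weights, rounded down to multiples of $\epsilon B_j/n$, sum to at most $B_j$. Its true weight is at most $(1+\epsilon)B_j$.

Consider the LP for a cheapest fractional cover of $V$ by configurations. Its value is at most $P$. Separation for its dual asks for a configuration of maximum dual weight. This is a dynamic program over the last right endpoint and the rounded weight. The ellipsoid method [11] therefore yields an optimal solution with a polynomial number $Y$ of nonzero variables, each at most 1.

Round these variables up to multiples of $1/Y$, at an extra cost of at most $a_1$. Multiplying by $Y$ gives, for each tier, a list of configurations. Together the lists cover each vertex at least $Y$ times. Apply Lemma 2 to each list, with capacity $(1+\epsilon)B_j$. This creates $Q\le\kappa LJ$ slots in total.

Keep exactly $Y$ occurrences of each vertex $v$, and let $x_{v\sigma}$ be the fraction of them assigned to $\sigma$. A slot $\sigma$ of $\tau$ has fractional depth at most $m_\tau/Y$ and fractional weight at most $p_\sigma m_\tau/Y$. Apply Lemma 4, and then Lemma 3 with $M=\lceil m_\tau/Y\rceil+3Q$. Beyond a factor $1+O(\epsilon)$, each tier gains $O_\epsilon(J)$ classes. Since $\sum_ja_j\le2a_1/\epsilon$, the claim follows. ∎

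### 3.4 Proof of Theorem 1 and Consequences

*Proof of Theorem 1.* Scale the weights, and the argument of $f$, so that the weights are integers. Each level $a$ defines a tier with price $a$. Its capacity is the largest positive integer $B\le w(V)$ with $f(B)\le a$, found by binary search. Levels without such a $B$ are dropped.

A coloring $C^*$ of cost at most $nZ$ gives a packing of cost at most $(1+2\epsilon)f(C^*)$. More expensive colorings are beaten by the coloring into singletons. Conversely, a class of weight at most $(1+\epsilon')B_j$ contributes at most $a_j$ to $f_{\epsilon'}$.

For (a), apply Lemma 5 to all $O_\epsilon(\log n)$ tiers. For (b), the packing obtained from $C^*$ uses $O(s/\epsilon)$ tiers. Guess these and apply Lemma 5. For (c), guess the highest level used by the optimal coloring, which is at most $(1+\epsilon)F$, and apply Lemma 6 to the tiers up to that price.

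Now let all weights be 1. Both dynamic programs can then record weights exactly, so only the classes produced by Lemma 3 can be overfull. Consider a tier of capacity $B$ with $m$ overfull classes. Let $r=\lfloor3\epsilon B\rfloor$ and $h=\lfloor1/(3\epsilon)\rfloor$, so that $hr\le B$. Each overfull class has between $B+1$ and $B+r$ vertices. Divide its first $hr$ intervals into $h$ consecutive runs of $r$ intervals.

In round $i=1,\dots,h$, select the $\lceil m/h\rceil$ untreated classes whose $i$-th runs end earliest, or all of them if fewer remain. Remove the $i$-th runs of the selected classes. Every class then respects the capacity.

A run removed in a later round starts after all runs removed in round $i$ have ended. The removed runs therefore fit into $\lceil m/h\rceil$ new classes, each with at most one run per round and hence at most $B$ vertices. This costs a factor $1+O(\epsilon)$ and one further class per tier treated. The further classes cost at most $2\alpha/\epsilon\le\epsilon P$ in Lemma 5, and at most $2a_1/\epsilon$ in Lemma 6. ∎

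If $f$ takes at most $s$ values, every coloring has spread at most $s$. Part (b) with $s=2$ gives the following.

**Corollary 1.** *Threshold coloring of interval graphs has a PTAS for unit weights. For arbitrary weights, cost $(1+\epsilon)OPT$ is achievable in polynomial time if classes of price $c_1$ may weigh up to $(1+\epsilon)T$. In particular, items with interval conflicts can be packed in polynomial time into $(1+\epsilon)OPT$ bins, each enlarged by a factor $1+\epsilon$.*

**Corollary 2.** *If $f\ge0$ is nondecreasing and convex on $[0,\infty)$, then a coloring of an interval graph with $f_\epsilon(C)\le(1+\epsilon)OPT$ can be found in polynomial time.*

*Proof.* Let $a=f(0)$. The function $g=f-a$ is superadditive, so singletons are optimal if $a=0$. Otherwise call $v$ *big* if $g(w_v)>a/\epsilon$.

Split each optimal class $I$ into its $\nu$ big vertices and $\pi$ further pieces, formed by Next Fit subject to $g\le a/\epsilon$. The union of two consecutive pieces has $g>a/\epsilon$. Superadditivity gives $(\nu+\lfloor\pi/2\rfloor)a/\epsilon\le g(w(I))$. The split thus raises the cost by at most $(\nu+\pi-1)a\le2\epsilon g(w(I))$.

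All pieces have cost in $[a,a+a/\epsilon]$. So we color the big vertices separately and apply Theorem 1(b) to the rest, with $s=O(\log(1/\epsilon))$. ∎

## 4 Concave Costs and Probabilistic Coloring

A concave cost is a lower envelope of affine costs, so no capacities are needed. Cores then split the problem into independent parts, each with a constant number of prices.

**Theorem 2.** *Cost coloring of chordal graphs with a nondecreasing concave $f\ge0$ admits a deterministic PTAS.*

*Proof.* *Step 1: tariffs.* Let $w_{\min}$ be the least weight. Let $\hat f$ be the piecewise linear function through $(0,0)$ that agrees with $f$ at the points $w_{\min}(1+\epsilon)^i$, $i\ge 0$, up to the first that reaches $w(V)$. Concavity gives $\hat f\le f\le(1+\epsilon)\hat f$ on $[w_{\min},w(V)]$. Moreover, $\hat f$ is the minimum of its affine pieces. These have nonnegative slopes and intercepts in $[0,nZ]$, and the first has intercept 0.

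Let $a_1>\dots>a_J$ be the levels. Let $b_j$ be the least slope of a piece with intercept at most $a_j$, so that $b_1\le\dots\le b_J$. *Tariff* $j$ has opening cost $a_j$ and rate $b_j$. On $[w_{\min},w(V)]$ we have
$$\frac{f(x)}{1+\epsilon}\le\min_j\,(a_j+b_jx)\le(1+\epsilon)f(x)+\frac{\epsilon Z}{n}.$$
It therefore suffices to approximate the minimum $P$, over all maps $\varphi:V\to\{1,\dots,J\}$, of
$$\sum_ja_j\,\chi(\varphi^{-1}(j))+\sum_vb_{\varphi(v)}w_v. \tag{3}$$

*Step 2: blocks and cores.* Fix an optimal $\varphi$. Let $S_j=\{v:\varphi(v)<j\}$ and $N_j=\sum_{i<j}\chi(\varphi^{-1}(i))$. Then $S_j$ is an $N_j$-subgraph. Since $\sum_{j>i}a_j\le a_i/\epsilon$, we have $\sum_ja_jN_j\le P/\epsilon$.

Let $D=\epsilon^{-3}$. For some residue modulo $D$, which we guess, the indices $j_1<\dots<j_h$ in $\{2,\dots,J\}$ with that residue satisfy
$$\sum_{i=1}^h a_{j_i}N_{j_i}\le\epsilon^2P. \tag{4}$$
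Put $j_0=1$ and $j_{h+1}=J+1$. *Block* $i$ consists of the tariffs $j_i,\dots,j_{i+1}-1$, of which there are at most $D$.

Guess $P'\in[P/2,P]$ among $O(\log n)$ candidates, and let $u=\epsilon^2P'/J$. The integers $q_i=\lceil a_{j_i}N_{j_i}/u\rceil$ sum to at most $3J$. We can thus guess all of them from $2^{4J}=n^{O_\epsilon(1)}$ possibilities. Let $K_i=\lfloor q_iu/a_{j_i}\rfloor\ge N_{j_i}$, and compute a $K_i$-core $U_i$ of $G$. Then
$$\sum_{i=1}^h a_{j_i}\chi(U_i)\le\frac4\epsilon\cdot3Ju\le12\epsilon P. \tag{5}$$

Set $U_{h+1}=V$ and $V_i=U_{i+1}\setminus(U_1\cup\dots\cup U_i)$ for $0\le i\le h$. These sets partition $V$. *Subproblem* $i$ is to minimize (3) on $G[V_i]$ using the tariffs of block $i$. If $i<h$, it may also use tariff $j_{i+1}$ with the opening cost waived. Since $V_i\subseteq U_{i+1}$, inequality (5) shows that restoring all waived costs adds at most $12\epsilon P$.

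*Step 3: the optima of the subproblems sum to at most $(1+2\epsilon)P$.* Consider $v\in V_i$.

- If $\varphi(v)$ is in block $i$, keep it.
- If $\varphi(v)\ge j_{i+1}$, use the waived tariff, whose rate is no higher.
- If $\varphi(v)<j_i$, use tariff $j_i$.

The vertices in the last case lie in $S_{j_i}$, so they need at most $N_{j_i}$ extra colors. By (4), all these colors together cost at most $\epsilon^2P$.

To bound the increase in rates, let $\Delta_l=b_{j_l}-b_{j_{l-1}}\ge0$. Suppose that $v\in V_i$ and that $\varphi(v)$ lies in block $i'<i$. The rate of $v$ rises by at most $\sum_{l=i'+1}^{i}\Delta_l$, and $v\in S_{j_l}\setminus U_l$ for each $l$ in this sum. By Lemma 1, the total increase is at most
$$\sum_l\Delta_l\,w(S_{j_l}\setminus U_l)\le\epsilon\sum_l\Delta_l\,w(V\setminus S_{j_l})=\epsilon\sum_vw_v\sum_{l:\,j_l\le\varphi(v)}\Delta_l\le\epsilon\sum_v w_vb_{\varphi(v)}\le\epsilon P.$$

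*Step 4: expensive blocks.* Let $\theta=\epsilon^3P'/\ln n$, and suppose $a_{j_i}\ge\theta$. We claim that $\chi(V_i)=O_\epsilon(\log n)$. If $i<h$, this follows from (5) and $a_{j_{i+1}}\ge\theta(1+\epsilon)^{-D}$. If $i=h$, it follows from $\chi(V)\le P/a_J$ and $a_J\ge\theta(1+\epsilon)^{-D}$.

Enumerate the numbers $k_j$ of colors for the at most $D$ tariffs of the block. We must then minimize $\sum_v b_{\varphi(v)}w_v$ subject to every clique having at most $k_j$ vertices of each such tariff $j$. As in [19], this is solved exactly by dynamic programming on a clique tree. A state assigns tariffs to the vertices of one maximal clique, so there are $(D+1)^{O_\epsilon(\log n)}=n^{O_\epsilon(1)}$ states per clique.

*Step 5: cheap blocks.* Suppose $a_{j_i}<\theta$. Solve the LP relaxation of the subproblem. Its variables are a fractional assignment $x_{vj}$ and a number $k_j$ for each tariff $j$ of the block. It requires $\sum_{v\in A}x_{vj}\le k_j$ for each of the at most $n$ maximal cliques $A$ of $G[V_i]$, and it minimizes $\sum_j a_jk_j+\sum_{v,j}b_jw_vx_{vj}$. Define
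$$\Phi(x)=\sum_{j\text{ in block }i}a_j\log_{1+\epsilon}\Big(\sum_A\prod_{v\in A}(1+\epsilon x_{vj})\Big)+\sum_{v,j}b_jw_vx_{vj}.$$
For integral $x$, this is an upper bound on the cost in the subproblem. At the LP solution each product is at most $e^{\epsilon k_j}$, so the logarithm is at most $(1+\epsilon)k_j+(2/\epsilon)\ln n$.

The function $\Phi$ is concave in the variables of any one vertex. We can therefore assign the vertices integrally, one at a time, without increasing $\Phi$. Evaluating $\Phi$ to polynomially many bits makes the numerical error negligible. The result costs at most $1+\epsilon$ times the LP value, plus $(2/\epsilon)a_j\ln n$ for each tariff $j$ of the block.

The opening costs in all cheap blocks sum to at most $2\theta/\epsilon$. The additive terms thus total at most $4\theta\ln n/\epsilon^2\le4\epsilon P$. Combining the solutions of all subproblems gives value $(1+O(\epsilon))P$ in (3). ∎

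**Corollary 3.** *RBC and Probabilistic coloring admit a PTAS on chordal graphs.*

*Proof.* Both $\min(x,1)$ and $1-e^{-x}$ are nondecreasing and concave. In Probabilistic coloring, vertices with $p_v=0$ can be colored separately at no cost. For the others, use the weight $\min(-\ln(1-p_v),\ln(1/\epsilon))$, approximated by a rational within a factor $1+\epsilon$. This changes the cost of each class by a factor $1\pm O(\epsilon)$. ∎

## 5 Hardness

The remaining observations follow from known hardness results and assume P ≠ NP. They show that the allowance on weights and the restrictions on the graph cannot simply be dropped.

**Observation 1.** *Without the allowance on weights, Threshold coloring has no polynomial time approximation with ratio below $3/2$, even on graphs without edges.*

*Proof.* Take $T=w(V)/2$, $c_1=1$ and $c_2=3$. The optimum is 2 if the weights can be split evenly, and at least 3 otherwise. ∎

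**Observation 2.** *The scheme of Corollary 1 for arbitrary weights does not extend to split graphs.*

*Proof.* Doron-Arad and Shachnai [3, Section 5] prove that bin packing with a split conflict graph has no asymptotic PTAS. Their instances have unit bins and item sizes $0.15$, $0.45$, $0.55$ and $0.85$. Enlarging the bins by less than $0.05$ does not change the feasible packings. ∎

**Observation 3.** *With $f$ part of the input, Theorem 2 does not extend to bipartite graphs.*

*Proof.* Max-coloring of bipartite graphs cannot be approximated within any constant below $8/7$ [17]. Let an instance have distinct positive integer weights $\mu_1<\dots<\mu_r$, and let $M=n\mu_r/\epsilon+1$. Replace weight $\mu_i$ by $M^i$. Let $f$ interpolate $(0,0)$ and the points $(M^i,\mu_i)$ linearly, and be constant beyond $M^r$.

Since $M>\mu_r$, the slopes decrease, so $f$ is concave. A class whose largest original weight is $\mu_i$ has new weight between $M^i$ and $nM^i$. Its cost thus lies in $[\mu_i,\mu_i+\epsilon]$. A PTAS for concave costs would therefore give a PTAS for max-coloring. ∎
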